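# The Exact Convergence Radius of Distance-Filtered Distributed Optimization Despite Byzantine Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In resilient distributed optimization, the regular agents of a network seek a minimizer of the average of their convex functions, while up to $F$ neighbors of each agent send arbitrary messages. Kuwaranancharoen, Xin and Sundaram showed that, on a $(2F+1)$-robust network, a distance-based filter confines the regular states to a ball around an auxiliary point. Their radius is set by the worst local function. Their consensus guarantee needs a second filter and a robustness that grows with the dimension. In this paper, we remove both limitations without changing the dynamics of the distance filter. On undirected networks with a common edge weight, the radius depends on the *global* objective alone: it is the longest step that an exact line search from the auxiliary point can take. It never exceeds the earlier radius and can be smaller by an unbounded factor. It is also exact, in that an adversary at full strength can make every point of the ball a limit point. We further show that the running averages of the states reach consensus in every dimension, and that their cost is asymptotically no greater than that of the auxiliary point. Versions of the radius and consensus results hold for directed networks and arbitrary admissible weights.

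## 1 Introduction

Distributed optimization lets a network of agents minimize the average of their private cost functions through local communication. The usual methods fail if one agent is Byzantine, that is, free to send arbitrary messages, and no method can always recover the true minimizer in that case [4, 5]. The aim is therefore to confine the regular agents to a small region near it. For functions of one variable, trimming extreme values confines them to the interval spanned by the local minimizers [4, 5].

In higher dimensions, most guarantees need additional structure. Exact convergence is possible when the local functions are redundant [6, 7]. Robust gossip methods [8, 9] treat smooth functions of bounded heterogeneity under a spectral condition on the regular subgraph. For agreement without optimization, one can trade accuracy for connectivity [10], and dimension-free guarantees were recently obtained on complete networks [11].

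The closest work is that of Kuwaranancharoen, Xin and Sundaram [1], which builds on [2] and needs none of this structure. Their agents compute an auxiliary point $y$, and each discards up to $F$ neighboring states that lie farthest from it. Their main theorem states that, on a $(2F+1)$-robust network, the regular states approach a ball $\mathcal B(y,s^*)$. The radius $s^*$ is at least the distance from $y$ to the farthest local minimizer, and it grows with the conditioning of the local functions. Kuwaranancharoen and Sundaram [3] obtain a geometric rate for smooth, strongly convex functions, with a radius that is again proportional to that distance. Consensus is proved in [1] only with an added min-max filter on a $((2d+1)F+1)$-robust network. Its authors observe that the distance filter alone appears to give consensus in simulations. They leave open the smallest convergence region, consensus under weaker connectivity, and convergence rates.

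In this paper, we give a sharp analysis of their distance-filtering algorithm.

First, we replace $s^*$ by a radius $\rho^*\le s^*$, under weaker assumptions (Theorem 4.12). On undirected networks with a common weight, $\rho^*$ depends only on $y$ and the global objective. If $y$ is the unique minimizer, the states converge to it exactly, however different the local functions are. In an elementary example $\rho^*/s^*=O(F/N)$, where $N$ is the number of agents.

Second, we show that the new radius is attained for every differentiable, strictly convex objective, when $d\ge2$, the weights are fixed, and each regular agent has $F$ Byzantine in-neighbors (Theorem 4.15).

Third, we explain the consensus seen in the simulations of [1]. On an undirected network with their step-size, the states differ by a fixed amount in only $O(\log K)$ of the first $K$ iterations, and an adversary can force that many. Running averages reach asymptotic consensus (Theorem 4.11).

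Fourth, we bound the cost of these averages by the cost of $y$, up to an explicit vanishing term (Theorem 4.13).

The proofs use two known devices. One is to pair retained Byzantine values with discarded regular ones [1, 4, 12]. The other is a quadratic Lyapunov function weighted by an absolute probability sequence [13]. Our observation is that the distance filter is one-sided, so squared distances to $y$ are dominated by *fault-free* averaging on the whole regular subgraph. Disagreement strictly decreases these distances, and only the small gradient steps can increase them again.

Section 2 gives notation and states the problem, and Section 3 describes the algorithm. Section 4 presents the results, Section 5 discusses them, and Section 6 concludes. Longer proofs are in the appendices.

## 2 Mathematical Notation and Problem Formulation

### 2.1 Linear Algebra

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\mathcal B(x,r)$ for a closed ball, and $\partial h(x)$ for the subdifferential of a convex function. A matrix is *stochastic* if its rows are probability vectors.

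### 2.2 Graph Theory

The network is a directed graph $\mathcal G$ on $N\ge2$ agents. Agent $i$ hears from its in-neighbors $\mathcal N_i$, where $i\notin\mathcal N_i$. A *root* of a graph is a node with a path to every other node.

**Definition 2.1** ([14]). $\mathcal G$ is *$r$-robust* if, of any two disjoint nonempty sets of nodes, at least one contains a node with $r$ or more in-neighbors outside that set.

### 2.3 Adversarial Behavior

An unknown set of agents is *Byzantine*. These agents know the entire system, may collude, and may send different vectors to different neighbors. The remaining agents form the *regular* set $\mathcal R$. We put $n=|\mathcal R|$ and $\mathcal N_i^{\mathcal R}=\mathcal N_i\cap\mathcal R$.

**Definition 2.2.** For $F\ge1$, the Byzantine set is *$F$-local* if $|\mathcal N_i\setminus\mathcal R|\le F$ for every $i\in\mathcal R$.

Let $\mathcal G_{\mathcal R}$ be the subgraph induced by $\mathcal R$, and let $\mathcal S$ be its set of roots.

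### 2.4 Problem Formulation

Each regular agent holds a convex function $f_i:\mathbb R^d\to\mathbb R$. The goal is to approximately minimize
$$f=\frac1n\sum_{i\in\mathcal R}f_i .$$
For a probability vector $p$ on $\mathcal R$, we write $f_p=\sum_ip_if_i$.

## 3 The Resilient Distributed Optimization Algorithm

### 3.1 Description of the Algorithm

Lines 1–5 below are Algorithm 2 of [1]. Line 6 only records an output. In [1], $x_i[0]$ and $y_i[0]$ are an approximate minimizer of $f_i$; our results allow any initial values. For step-sizes $\eta[k]$, put
$$\Sigma_1[K]=\sum_{k<K}\eta[k],\qquad \Sigma_2[K]=\sum_{k<K}\eta[k]^2,\qquad \beta[k]=\frac{\eta[k]}{\Sigma_1[k+1]}.$$

> **Algorithm 1 (Distance Filtering Dynamics).** At each time $k=0,1,\dots$, each regular agent $i$ does the following.
> 1. Send $(x_i[k],y_i[k])$ and receive $(x_j[k],y_j[k])$ from each $j\in\mathcal N_i$.
> 2. Apply the distance filter to obtain the retained set $\mathcal K_i[k]$.
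> 3. Set $z_i[k]=\sum_{j\in\mathcal K_i[k]}w_{ij}[k]\,x_j[k]$.
> 4. Set $x_i[k+1]=z_i[k]-\eta[k]g_i[k]$, where $g_i[k]\in\partial f_i(z_i[k])$.
> 5. Set $y_i[k+1]=\operatorname{trim}_i(y[k])$.
> 6. Set $\hat x_i[k+1]=(1-\beta[k])\hat x_i[k]+\beta[k]x_i[k]$.

- **Line 1.** For Byzantine $j$, the symbols $x_j[k]$ and $y_j[k]$ denote what $i$ receives from $j$.
- **Line 2.** Among the neighbors whose states are strictly farther from $y_i[k]$ than $x_i[k]$ is, discard the $F$ farthest, or all of them if there are fewer. Ties are broken arbitrarily. The set $\mathcal K_i[k]$ consists of $i$ and the remaining neighbors.
- **Line 3.** The weights are positive and sum to one.
- **Line 5.** In each coordinate, discard the $F$ largest values strictly above one's own and the $F$ smallest strictly below it, or all such values if there are fewer. Take a convex combination of the rest, including one's own.
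- **Line 6.** This computes the running average $\hat x_i[K]=\Sigma_1[K]^{-1}\sum_{k<K}\eta[k]x_i[k]$.

Two choices of weights, both permitted in [1], give the sharpest conclusions.

**Definition 3.1.** The weights are *fixed* if, in Line 3, agent $i$ gives each retained neighbor a constant weight $w_i\in(0,1/|\mathcal N_i|)$ and keeps the remainder. The *symmetric case* is that of an undirected graph with fixed weights $w_i=w$ for all $i$.

For fixed weights, define the *fault-free matrix* $W$ on $\mathcal R$ by $W_{ij}=w_i$ for $j\in\mathcal N_i^{\mathcal R}$, $W_{ii}=1-w_i|\mathcal N_i^{\mathcal R}|$, and $W_{ij}=0$ otherwise.

### 3.2 Example of the Filter

Let $F=1$ and $w_i=1/5$. Suppose the squared distances to $y_i[k]$ are $4$ for agent $i$, are $1,6,9$ for its regular neighbors, and are $8$ for a Byzantine neighbor. The filter discards the regular neighbor at $9$. The weighted mean of the retained squared distances is $(2\cdot4+1+6+8)/5=23/5$. The fault-free matrix would give $24/5$. Lemma 4.8 shows that the comparison always goes this way.

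## 4 Assumptions and Main Results

### 4.1 Assumptions

The following assumptions are in force throughout.

**Assumption 4.1.** Each regular $f_i$ is convex and has a nonempty, bounded set of minimizers. Its minimum value is denoted $f_i^*$.

**Assumption 4.2.** There is $L_0$ such that $\|g\|^2\le L_0(1+f_i(x)-f_i^*)$ for all $i\in\mathcal R$, $x\in\mathbb R^d$ and $g\in\partial f_i(x)$.

**Assumption 4.3.** The step-sizes are positive and nonincreasing, tend to zero, and have infinite sum.

**Assumption 4.4.** The Byzantine set is $F$-local and $\mathcal G$ is $(2F+1)$-robust.

**Assumption 4.5.** Every retained value in Line 3 and in $\operatorname{trim}_i$ has weight at least $\omega>0$. For fixed weights, we choose $\omega\le\min_i\min\{w_i,\,1-w_i|\mathcal N_i|\}$.

*Remark 1.* The paper [1] assumes bounded subgradients and $\eta[k]=c_1/(k+c_2)$. These are special cases of Assumptions 4.2 and 4.3. Assumption 4.2 also covers functions with Lipschitz gradients, including quadratics and the class studied in [3].

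### 4.2 Analysis of the Auxiliary Point

We need a perturbed form of the standard trimmed-consensus estimate [1, 4, 14]. It is proved in Appendix A.

**Lemma 4.6.** *In each coordinate, $\operatorname{trim}_i$ retains only values within the range of those of $\mathcal N_i^{\mathcal R}\cup\{i\}$. Suppose regular scalars obey $u_i[t+1]=\operatorname{trim}_i(u[t])+\xi_i[t]$ with $|\xi_i[t]|\le\epsilon$ for $k\le t<k+n$. Then their spread $D=\max_iu_i-\min_iu_i$ satisfies*
$$D[k+n]\le(1-\omega^n/2)D[k]+2n\epsilon .$$

Taking $\epsilon=0$, the coordinate ranges of the regular $y_i[k]$ are nested and shrink geometrically. They therefore have a common limit $y$, and the error
$$e[k]=\max_{i\in\mathcal R}\|y_i[k]-y\|$$
is summable.

### 4.3 Analysis of the Distance Filter

The results of this subsection are proved in Appendix B.

**Lemma 4.7.** *The root set $\mathcal S$ has at least two elements and contains all regular in-neighbors of its members. At every time, the retained edges within $\mathcal S$ form a connected graph when directions are ignored. If $\mathcal G$ is undirected, then $\mathcal S=\mathcal R$.*

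Put $\gamma=(\omega/(F+1))^n$. We define a set $\Pi$ of probability vectors as follows.

- For fixed weights, $\Pi=\{\pi\}$, where $\pi$ is the unique stationary distribution of $W$. In the symmetric case $\pi$ is uniform, so $f_\pi=f$.
- Otherwise, $\Pi$ consists of the probability vectors $p$ supported on $\mathcal S$ with $p_i\ge\gamma$ for all $i\in\mathcal S$.

**Lemma 4.8 (Comparison).** *There are stochastic matrices $\bar W[k]$ on $\mathcal R$, equal to $W$ for fixed weights, with the following properties.*

1. *For all $i\in\mathcal R$,*
$$\sum_{j\in\mathcal K_i[k]}w_{ij}[k]\,\|x_j[k]-y_i[k]\|^2\le\sum_{j\in\mathcal R}\bar W_{ij}[k]\,\|x_j[k]-y_i[k]\|^2 .\tag{1}$$
2. *The product $P[k]=\bar W[k+n-1]\cdots\bar W[k]$ satisfies $P_{ij}[k]\ge\gamma$ for all $i\in\mathcal R$ and $j\in\mathcal S$.*
3. *There are $\pi[k]\in\Pi$, with support exactly $\mathcal S$, such that $\pi[k]^T=\pi[k+1]^T\bar W[k]$.*

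**Lemma 4.9.** *There is $B\ge2\sum_ke[k]$ such that all regular states and all retained states lie in $\mathcal B(y,B)$ at all times. Given the execution of Line 5, $B$ can be chosen independently of the states sent by Byzantine agents.*

Let $L>0$ bound the subgradients of the regular functions on $\mathcal B(y,B)$. Set
$$C_0=2LB+L^2\eta[0],\qquad c=\frac{\omega}{2n}\min_{p\in\Pi}\min_{i\in\mathcal S}p_i>0 .$$
In the symmetric case, $c=\omega/(2n^2)$. Let $\Delta[k]$ be the diameter of $\{x_i[k],z_i[k]:i\in\mathcal S\}$, and define
$$V_i[k]=\|x_i[k]-y\|^2,\qquad \Phi[k]=\sum_i\pi_i[k]V_i[k],\qquad \Psi[k]=\Phi[k]+6B\sum_{t\ge k}e[t],$$
$$G[k]=\sum_i\pi_i[k+1]\,\langle g_i[k],z_i[k]-y\rangle .$$
Note that $0\le\Psi[k]\le4B^2$.

**Proposition 4.10.** *For all $k$ and all $i\in\mathcal R$,*
$$V_i[k+1]\le\sum_j\bar W_{ij}[k]V_j[k]+C_0\eta[k]+6Be[k],\tag{2}$$
$$\Psi[k+1]\le\Psi[k]-c\Delta[k]^2-2\eta[k]G[k]+L^2\eta[k]^2,\tag{3}$$
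$$\Psi[k+1]\le\Psi[k]-c\Delta[k]^2+C_0\eta[k].\tag{4}$$

### 4.4 Convergence to Consensus

The negative term in (4) limits how often the agents can disagree.

**Theorem 4.11 (Consensus).** *For all $K\ge1$ and $i,j\in\mathcal S$,*
$$\sum_{k<K}\Delta[k]^2\le\frac{4B^2+C_0\Sigma_1[K]}{c},\qquad 
\|\hat x_i[K]-\hat x_j[K]\|^2\le\frac{4B^2\eta[0]+C_0\Sigma_2[K]}{c\,\Sigma_1[K]} .$$
*The second bound tends to zero.*

*Proof.* Summing (4) gives the first bound. Next multiply (4) by $\eta[k]$, use $\eta[k]\Psi[k+1]\ge\eta[k+1]\Psi[k+1]$, and sum. This gives
$$c\sum_{k<K}\eta[k]\Delta[k]^2\le4B^2\eta[0]+C_0\Sigma_2[K].\tag{5}$$
Jensen's inequality yields the second bound, and Assumption 4.3 implies $\Sigma_2[K]/\Sigma_1[K]\to0$. ∎

For $\eta[k]=c_1/(k+c_2)$, the root states thus differ by more than $\epsilon$ in only $O(\epsilon^{-2}\log K)$ of the first $K$ iterations. On undirected networks every regular agent is a root. Corollary 4.14 treats the remaining agents of a directed network.

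### 4.5 The Convergence Region

We first recall the bound to be improved. Let $x_i^*$ minimize $f_i$, and put $R_i=\|x_i^*-y\|$. For $\epsilon>0$, let $\mathcal B(x_i^*,\delta_i(\epsilon))$ contain the sublevel set $\{f_i\le f_i^*+\epsilon\}$. Let $\theta_i(\epsilon)<\pi/2$ bound the angle between $x-x_i^*$ and any $g\in\partial f_i(x)$, for $x$ outside that set. The Convergence Theorem of [1] states that
$$\limsup_k\|x_i[k]-y\|\le s^*:=\inf_{\epsilon>0}\max_{j\in\mathcal R}\max\{R_j\sec\theta_j(\epsilon),\;R_j+\delta_j(\epsilon)\}.$$

For a convex function $h$, define its *line-search radius*
$$\rho(h)=\sup\{\|x-y\|:\ \langle g,x-y\rangle\le0\text{ for some }g\in\partial h(x)\}.\tag{6}$$
This is the longest step that an exact minimization of $h$ along a ray from $y$ can return. The ball $\mathcal B(y,\rho(h))$ contains every minimizer of $h$. Every $x$ in (6) satisfies $h(x)\le h(y)$, so $\rho(h)=0$ when $y$ is the unique minimizer.

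The following is our main result.

**Theorem 4.12 (Convergence).** *Whatever the Byzantine agents do, every $i\in\mathcal R$ satisfies*
$$\limsup_k\|x_i[k]-y\|\le\rho^*:=\sup_{p\in\Pi}\rho(f_p).$$
*Thus $\rho^*=\rho(f_\pi)$ for fixed weights, and in the symmetric case*
$$\limsup_k\|x_i[k]-y\|\le\rho(f).$$
*In all cases $\rho^*\le\max_{j\in\mathcal S}\rho(f_j)$, and this maximum is at most $s^*$ whenever $s^*$ is defined.*

A ball around $y$ can contain points of much higher cost than $y$. The running averages avoid them.

**Theorem 4.13 (Cost).** *For fixed weights, every $i\in\mathcal S$ and $K\ge1$ satisfy*
$$f_\pi(\hat x_i[K])\le f_\pi(y)+\frac{4B^2+(1+1/c)L^2\,\Sigma_2[K]}{2\,\Sigma_1[K]} .$$
*In the symmetric case with $\eta[k]=(k+1)^{-1/2}$, this gives $f(\hat x_i[K])\le f(y)+O(\log K/\sqrt K)$ for every regular agent.*

On a directed network, exchanging one more vector passes the roots' output to all agents.

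**Corollary 4.14.** *Suppose the agents also run*
$$u_i[k+1]=(1-\beta[k])\operatorname{trim}_i(u[k])+\beta[k]x_i[k],\qquad u_i[0]=x_i[0].$$
*Then $\|u_i[k]-\hat x_j[k]\|\to0$ for all $i\in\mathcal R$ and $j\in\mathcal S$. Hence all regular $u_i[k]$ reach consensus and approach $\mathcal B(y,\rho^*)$. For fixed weights, they also satisfy $\limsup_kf_\pi(u_i[k])\le f_\pi(y)$.*

The next theorem shows that the radius, the frequency of disagreement and the limiting cost are all sharp. Its network hypotheses hold, for example, on a complete graph with $N\ge4F+1$ agents of which $F$ are Byzantine.

**Theorem 4.15 (Exactness).** *Let $d\ge2$, let the weights be fixed, and suppose every regular agent has exactly $F$ Byzantine in-neighbors. Suppose the regular functions are differentiable and $f_\pi$ is strictly convex. Fix any execution of Line 5. By their choice of state messages, the Byzantine agents can achieve any one of the following.*

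1. *For every $i\in\mathcal R$, the set of limit points of $x_i[k]$ is exactly $\mathcal B(y,\rho(f_\pi))$.*
2. *If $y$ does not minimize $f_\pi$, two roots have states a fixed positive distance or more apart in $\Omega(\Sigma_1[K])$ of the first $K$ iterations.*
3. *Every regular state converges to $y$.*

### 4.6 Proof Sketch of the Convergence Theorem

Suppose $\Phi[k]$ exceeds $(\rho^*)^2$ by a fixed margin. If the roots disagree, the term $-c\Delta[k]^2$ in (3) outweighs the gradient step. If they nearly agree, their weighted subgradients are close to a subgradient of some $f_p$ at one point outside $\mathcal B(y,\rho^*)$, so $G[k]$ is positive. Either way, $\Psi$ falls by a multiple of $\eta[k]$. This bounds the weighted mean $\Phi$, and (2) extends the bound to every agent.

Appendix C gives the full proofs of Theorems 4.12 and 4.13 and Corollary 4.14. Appendix D proves Theorem 4.15.

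## 5 Discussion

### 5.1 Convergence Ball

Consider the symmetric case with $f_i(x)=\frac12\|x-a_i\|^2$, so that $f$ is minimized at the mean $\bar a$. The set in (6) is the ball with diameter $[y,\bar a]$. Hence
$$\rho(f)=\|y-\bar a\|,$$
which is the smallest radius of any ball around $y$ containing the minimizer. In contrast,
$$s^*\ge\max_i\|a_i-y\|\ge\tfrac12\max_{i,j}\|a_i-a_j\|.$$
To meet the bounded-subgradient assumption of [1], one may use Huber functions with a large threshold; both statements remain true.

Now take a complete graph, $y_i[0]=a_i$, and equal weights in Line 5. Let $D_\ell$ be the spread of the $a_i$ in coordinate $\ell$, and $D=(D_\ell)$. In its first update, an agent averages at least $N-2F$ values from the regular range. These arise from the regular values by deleting at most $2F$ and inserting at most $F$. Their average is therefore within $3FD_\ell/(N-2F)$ of $\bar a_\ell$. Since the ranges are nested,
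$$\rho(f)\le\frac{3F}{N-2F}\|D\|,\qquad\text{whereas}\qquad s^*\ge\frac{\|D\|}{2\sqrt d}.$$
For fixed $d$, the algorithm's error relative to $\|D\|$ thus vanishes with the fraction of adversaries, under every attack. The radii of [1, 3] do not show this.

More generally, suppose $f$ is $\mu$-strongly convex with a $\kappa\mu$-Lipschitz gradient and minimizer $x^*$. By [15, Theorem 2.1.12],
$$\langle\nabla f(x),x-x^*\rangle\ge\frac{\kappa\mu^2\|x-x^*\|^2+\|\nabla f(x)\|^2}{(1+\kappa)\mu}\ge\frac{2\sqrt\kappa}{1+\kappa}\|\nabla f(x)\|\,\|x-x^*\|.$$
Lemma C.1 then gives $\rho(f)\le\frac{1+\kappa}{2\sqrt\kappa}\|y-x^*\|$. Only the condition number of the average appears.

### 5.2 Redundancy and Guarantees

| Analysis | Robustness | Radius | Consensus |
|---|---|---|---|
| [1], two filters | $(2d+1)F+1$ | $s^*$ | states |
| [1], distance filter | $2F+1$ | $s^*$ | no guarantee |
| This paper, distance filter | $2F+1$ | $\rho^*\le s^*$ | averaged outputs |

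The outputs keep messages of size $O(d)$ and computation linear in $d$. By Theorem 4.15(2), the unaveraged states need not reach asymptotic consensus. We make no claim about the two-filter algorithm.

### 5.3 Fundamental Limitation

As in [1], the guarantees are relative to $y$. The adversary can influence $y$, which is why exact convergence when $y=x^*$ does not contradict [4, 5]. Moreover, by Theorem 4.15(3), no analysis can promise that Algorithm 1 strictly improves on $y$.

Such a promise is possible if messages are clipped before they are filtered. Clipping is used in [8], and at the scale below it acts like the total-variation penalty of [16]. Let $\chi$ be the edge expansion of $\mathcal G_{\mathcal R}$: the minimum, over $0<|U|\le n/2$, of the number of edges leaving $U$ divided by $|U|$. The following is proved in Appendix E.

**Proposition 5.1.** *Consider the symmetric case with globally $L$-Lipschitz functions, and let $\lambda\ge2L/(w\chi)$. Suppose that, before Line 2, agent $i$ projects every received state onto $\mathcal B(x_i[k],\lambda\eta[k])$. Then*
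$$\limsup_K\frac1n\sum_{i\in\mathcal R}f(\hat x_i[K])\le\inf_{v\in\mathbb R^d}\big\{f(v)+2Fw\lambda\|v-y\|\big\}.$$

The right side never exceeds $f(y)$. On a complete graph one can take $w\lambda=4L/(N-F)$, giving an optimality gap of at most $8FL\|y-x^*\|/(N-F)$. This variant needs a lower bound on $\chi$, and we do not claim the results of Section 4 for it.

## 6 Conclusion and Future Work

For fixed weights, we determined the worst-case convergence region of the distance-filtering algorithm of [1]. On undirected networks with a common weight, its radius is the line-search radius of the global objective. The same dynamics give consensus of the running averages on $(2F+1)$-robust networks in every dimension, together with a finite-time bound on their cost.

The exact radius remains open for time-varying weights and for agents with fewer than $F$ Byzantine in-neighbors. In those cases Theorem 4.12 is only an upper bound.

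## Appendix A: Proof of Lemma 4.6

Suppose a retained value exceeded all values of $\mathcal N_i^{\mathcal R}\cup\{i\}$. Then $F$ values at least as large were discarded, and all $F+1$ would be Byzantine, which is impossible. The lower bound is symmetric.

Let $[m,M]$ be the regular range at time $k$, and $D=M-m$. At time $k+s$, for $s\le n$, all regular and retained values lie in $[m-s\epsilon,M+s\epsilon]$. Define the disjoint sets
$$\mathcal H_s=\{i\in\mathcal R:u_i[k+s]>M+s\epsilon-\omega^sD/2\},\qquad 
\mathcal L_s=\{i\in\mathcal R:u_i[k+s]<m-s\epsilon+\omega^sD/2\}.$$

An agent that retains a value at or below the threshold of $\mathcal H_s$ has next value at most $M+(s+1)\epsilon-\omega^{s+1}D/2$. It therefore lies outside $\mathcal H_{s+1}$. This applies to every regular agent outside $\mathcal H_s$, through its own value. It also applies to an agent of $\mathcal H_s$ with $2F+1$ in-neighbors outside $\mathcal H_s$: at least $F+1$ of these are regular, and it discards at most $F$ values below its own.

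The same holds for $\mathcal L_s$. Thus neither set grows, and by robustness one shrinks whenever both are nonempty. So $\mathcal H_n$ or $\mathcal L_n$ is empty, which gives the bound. ∎

## Appendix B: Proofs of the Results in Section 4.3

**Proof of Lemma 4.7.** Consider the graph of retained edges between regular agents at a given time. If it had no root, it would have two distinct strongly connected components without incoming edges. A node in either component has at most $F$ Byzantine and $F$ discarded in-neighbors outside that component. This contradicts $(2F+1)$-robustness. So the retained graph has a root, which belongs to $\mathcal S$.

A regular in-neighbor of a root of $\mathcal G_{\mathcal R}$ is also a root. Hence every path of $\mathcal G_{\mathcal R}$ that ends in $\mathcal S$ lies in $\mathcal S$. Applying this to the retained paths from the root just found proves connectivity.

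Robustness applied to $\{i\}$ and its complement gives $|\mathcal N_i|\ge2F+1$, so $|\mathcal S|\ge2$. Finally, if an undirected graph has a root, then all its nodes are roots. ∎

**Proof of Lemma 4.8.** Fix $i$ and $k$, and measure distances from $y_i[k]$. Every discarded state is at least as far as every retained state. Let $\mathcal T$ be the set of discarded regular neighbors. Let $\mathcal U$ be the set of retained Byzantine neighbors that are strictly farther than $i$.

If $\mathcal U\ne\emptyset$, exactly $F$ neighbors were discarded, and at most $F-|\mathcal U|$ of them are Byzantine. So $|\mathcal U|\le|\mathcal T|\le F$ in all cases. Move the weights $w_{ij}[k]$ as follows.

- Move the weights of $\mathcal U$ to distinct members of $\mathcal T$.
- Move all other Byzantine weights to $i$.
- For each member of $\mathcal T$ that has received nothing, move weight to it from $i$. The amount is $w_i$ for fixed weights, and $\omega/(F+1)$ otherwise.

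Call the result row $i$ of $\bar W[k]$. Each move is to a state at least as far away, which proves (1). The row is supported on $\mathcal N_i^{\mathcal R}\cup\{i\}$, where every entry is at least $\omega/(F+1)$. For fixed weights, each regular neighbor ends with exactly $w_i$, so the row is that of $W$.

A root $j$ reaches any regular $i$ by a path of length less than $n$. Padding this path with diagonal entries proves part 2.

For part 3, the rows indexed by $\mathcal S$ are supported on $\mathcal S$, by Lemma 4.7. Choose a probability vector on $\mathcal S$ at time $T$ and define the earlier vectors by the stated recursion. As $T\to\infty$, a diagonal subsequence converges to a sequence satisfying the recursion for all $k$. Since $\pi[k]^T=\pi[k+n]^TP[k]$, its entries on $\mathcal S$ are at least $\gamma$.

For fixed weights, $W^n$ has a positive column. Hence $W$ has a unique stationary distribution $\pi$, and $W^t\to\mathbf 1\pi^T$ geometrically. Letting $t\to\infty$ in $\pi[k]^T=\pi[k+t]^TW^t$ gives $\pi[k]=\pi$. In the symmetric case $W$ is symmetric, so $\pi$ is uniform. ∎

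**Proof of Lemma 4.9.** Put $M[k]=\max_{i\in\mathcal R}\|x_i[k]-y\|$. By the pairing above, each retained state is no farther from $y_i[k]$ than some regular state. Retained states, and hence $z_i[k]$, are therefore within $M[k]+2e[k]$ of $y$.

Choose $k_1$ with $L_0\eta[k_1]\le1$. For $k\ge k_1$, convexity and Assumption 4.2 give
$$\|x_i[k+1]-y\|^2\le\|z_i[k]-y\|^2-\eta[k]\big(f_i(z_i[k])-2f_i(y)+f_i^*-1\big).$$
By Assumption 4.1, each $f_i$ is coercive. So the bracket is nonnegative for $z_i[k]$ outside some ball $\mathcal B(y,r_0)$. Subgradients are bounded on bounded sets, so a step from inside that ball ends in a fixed ball $\mathcal B(y,r_1)$. Thus
$$M[k+1]\le\max\{M[k]+2e[k],\,r_1\}\qquad(k\ge k_1).$$
Local boundedness of subgradients also bounds $M[0],\dots,M[k_1]$ by a number $r_2$ independent of the Byzantine states. Take $B=\max\{r_1,r_2\}+2\sum_ke[k]$. ∎

**Proof of Proposition 4.10.** We omit the index $k$ where it is clear. Put $\sigma_i^2=\sum_{j\in\mathcal K_i}w_{ij}\|x_j-z_i\|^2$. Then
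$$\|z_i-y\|^2=\sum_{j\in\mathcal K_i}w_{ij}\|x_j-y\|^2-\sigma_i^2 .$$
For $x\in\mathcal B(y,B)$, the numbers $\|x-y\|^2$ and $\|x-y_i\|^2$ differ by at most $e(2B+e)\le3Be$. Apply this on both sides of (1) and expand the gradient step:
$$V_i[k+1]\le\sum_j\bar W_{ij}V_j-\sigma_i^2-2\eta\langle g_i,z_i-y\rangle+L^2\eta^2+6Be.\tag{7}$$
Since $|\langle g_i,z_i-y\rangle|\le LB$, this gives (2).

For each $i\in\mathcal S$, join $z_i$ to $x_j$ for every $j\in\mathcal K_i\cap\mathcal R$, including $j=i$. By Lemma 4.7, this defines a connected graph on $2|\mathcal S|\le2n$ vertices. Cauchy–Schwarz along a simple path gives
$$\Delta^2\le\frac{2n}{\omega}\sum_{i\in\mathcal S}\sigma_i^2,\qquad\text{so}\qquad\sum_i\pi_i[k+1]\sigma_i^2\ge c\Delta^2 .$$
Multiply (7) by $\pi_i[k+1]$, sum over $i$, and use Lemma 4.8(3). This proves (3). Inequality (4) follows from $|G|\le LB$. ∎

## Appendix C: Proofs of Theorems 4.12 and 4.13 and Corollary 4.14

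The following lemma restates the angle argument used in [1] to locate the true minimizer.

**Lemma C.1.** *Let $x^*$ minimize a convex function $h$, let $R=\|x^*-y\|$, and let $\delta\ge0$ and $0\le\theta<\pi/2$. Suppose that, whenever $\|x-x^*\|>\delta$, each $g\in\partial h(x)$ is nonzero and makes an angle at most $\theta$ with $x-x^*$. Then $\rho(h)\le\max\{R\sec\theta,R+\delta\}$.*

*Proof.* Let $\|x-y\|$ exceed this maximum. Then $\|x-x^*\|>\delta$. The angle between $x-x^*$ and $x-y$ is at most $\arcsin(R/\|x-y\|)<\pi/2-\theta$. Hence $\langle g,x-y\rangle>0$ for all $g\in\partial h(x)$. ∎

**Proof of Theorem 4.12.**

*Step 1: comparison of the radii.* Each subgradient of $f_p$ at $x$ has the form $\sum_jp_jg_j$ with $g_j\in\partial f_j(x)$. If its inner product with $x-y$ is nonpositive, the same holds for some $g_j$ with $p_j>0$. Hence $\rho^*\le\max_{j\in\mathcal S}\rho(f_j)$, which is finite by coercivity. Lemma C.1, applied to each $f_j$ and each $\epsilon$, bounds this maximum by $s^*$.

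*Step 2: the gradient term.* Fix $\epsilon>0$. We claim that there is $\delta>0$ such that
$$\Phi[k]\ge(\rho^*)^2+\epsilon\ \text{ and }\ \Delta[k]\le\delta\quad\Longrightarrow\quad G[k]\ge\delta.\tag{8}$$
Otherwise there are times $k_m$ with $\Phi[k_m]\ge(\rho^*)^2+\epsilon$, $\Delta[k_m]\le1/m$ and $G[k_m]<1/m$. Pass to a subsequence along which:

- $x_i[k_m]$ and $z_i[k_m]$ converge to a common point $x$ for all $i\in\mathcal S$;
- $g_i[k_m]\to g_i$ for all $i\in\mathcal S$;
- $\pi[k_m+1]\to p\in\Pi$.

Subdifferentials have closed graphs, so $g=\sum_{i\in\mathcal S}p_ig_i\in\partial f_p(x)$. In the limit, $\langle g,x-y\rangle\le0$ and $\|x-y\|^2\ge(\rho^*)^2+\epsilon$. This contradicts $\rho(f_p)\le\rho^*$.

*Step 3: the weighted mean.* Take $k$ large enough that
$$\Psi[k]-\Phi[k]\le\epsilon,\qquad L^2\eta[k]\le\delta,\qquad(C_0+\delta)\eta[k]\le c\delta^2 .$$
Suppose $\Psi[k]\ge(\rho^*)^2+2\epsilon$. If $\Delta[k]\le\delta$, use (3) and (8). If $\Delta[k]>\delta$, use (4). In both cases,
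$$\Psi[k+1]\le\Psi[k]-\delta\eta[k].$$
Since $\sum_k\eta[k]=\infty$, there are arbitrarily large $k'$ with $\Psi[k']<(\rho^*)^2+2\epsilon$. After such a time, $\Psi$ decreases whenever it is above this level, and by (4) it rises by at most $C_0\eta[k']$ in one step. So it stays below $(\rho^*)^2+2\epsilon+C_0\eta[k']$. Letting $k'\to\infty$ and then $\epsilon\to0$ gives
$$\limsup_k\Phi[k]\le(\rho^*)^2 .$$

*Step 4: every agent.* Iterating (2) $n$ times gives $V_i[k+n]\le\sum_jP_{ij}[k]V_j[k]+o(1)$. By Lemma 4.8, the numbers $P_{ij}[k]-\gamma\pi_j[k]$ are nonnegative, and their sum over $j$ is $1-\gamma$. Therefore
$$\max_iV_i[k+n]\le\gamma\Phi[k]+(1-\gamma)\max_iV_i[k]+o(1).$$
The finite number $\bar V=\limsup_k\max_iV_i[k]$ thus satisfies $\bar V\le\gamma(\rho^*)^2+(1-\gamma)\bar V$. Hence $\bar V\le(\rho^*)^2$. ∎

**Proof of Theorem 4.13.** For $i\in\mathcal S$, convexity and the Lipschitz bound on $\mathcal B(y,B)$ give
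$$G[k]\ge\sum_j\pi_j\big(f_j(z_j[k])-f_j(y)\big)\ge f_\pi(x_i[k])-f_\pi(y)-L\Delta[k].$$
Substitute this into (3), and use $2L\eta\Delta-c\Delta^2\le L^2\eta^2/c$. We obtain
$$2\eta[k]\big(f_\pi(x_i[k])-f_\pi(y)\big)\le\Psi[k]-\Psi[k+1]+(1+1/c)L^2\eta[k]^2 .$$
Sum over $k<K$ and apply Jensen's inequality. ∎

**Proof of Corollary 4.14.** Work in one coordinate. By Lemma 4.6, every regular $u_i[k]$ stays within $B$ of $y$. Its update is therefore a trimmed update with a perturbation of size at most $2B\beta[k]\to0$. Lemma 4.6 now shows that the spread of the $u_i[k]$ tends to zero.

Roots have no regular in-neighbors outside $\mathcal S$. By induction on $K\ge1$, for $j\in\mathcal S$ both $u_j[K]$ and $\hat x_j[K]$ lie between
$$\frac1{\Sigma_1[K]}\sum_{k<K}\eta[k]\min_{i\in\mathcal S}x_i[k]\qquad\text{and}\qquad\frac1{\Sigma_1[K]}\sum_{k<K}\eta[k]\max_{i\in\mathcal S}x_i[k].$$
The gap is at most $\Sigma_1[K]^{-1}\sum_{k<K}\eta[k]\Delta[k]$, which tends to zero by (5) and Jensen's inequality. This proves the first claim.

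The averages $\hat x_j[K]$ approach $\mathcal B(y,\rho^*)$ by Theorem 4.12, since $\Sigma_1[K]\to\infty$. The cost bound follows from Theorem 4.13 and uniform continuity of $f_\pi$ on bounded sets. ∎

## Appendix D: Proof of Theorem 4.15

Translate so that $y=0$. Put $h=f_\pi$, and let $x^\circ$ be its unique minimizer. Define
$$\bar x[k]=\sum_i\pi_ix_i[k],\qquad E[k]=\max_{i\in\mathcal R}\|x_i[k]-\bar x[k]\|.$$

Say that the adversary *abstains* when it sends each agent $i$ states farther from $y_i[k]$ than all regular states. Exactly the Byzantine neighbors are then discarded, so $z_i[k]=\sum_jW_{ij}x_j[k]$. Recall that $W^t\to\mathbf 1\pi^T$ geometrically. Unrolling the recursion gives constants $C$ and $q<1$ such that, during an abstention begun at time $k_0$,
$$E[k]\le C\big(q^{k-k_0}E[k_0]+\eta[k_0]\big).\tag{9}$$
Let $\varphi$ be a common modulus of continuity of the $\nabla f_i$ on $\mathcal B(0,B)$. During abstention, $\bar x$ moves by at most $L\eta[k]$ per step, and
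$$\bar x[k+1]=\bar x[k]-\eta[k]\big(\nabla h(\bar x[k])+\xi[k]\big),\qquad\|\xi[k]\|\le\varphi(E[k]).\tag{10}$$
By the *duration* of a time interval we mean the sum of its step-sizes.

*Step 1: reaching the minimizer.* For each $\epsilon>0$, an abstention begun at any sufficiently late time brings all regular states within $\epsilon$ of $x^\circ$. The duration needed is bounded independently of the starting time and history.

To see this, choose $m>0$ with $h(x)-h(x^\circ)\ge m$ whenever $\|x-x^\circ\|\ge\epsilon/2$. Since $E[k_0]\le2B$, (9) shows that for large $k_0$, after a bounded number of steps,
$$E[k]\le\epsilon/2\qquad\text{and}\qquad2(B+\|x^\circ\|)\varphi(E[k])+L^2\eta[k]\le m .$$
From then on, (10) and convexity show that $\|\bar x-x^\circ\|^2$ falls by at least $m\eta[k]$ per step until $\|\bar x-x^\circ\|<\epsilon/2$. This takes duration at most $(B+\|x^\circ\|)^2/m+\eta[0]$.

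*Step 2: steering inward.* Let $0<\|v\|<r\le B$ and $\epsilon>0$. There is $\delta>0$ with the following property. From any sufficiently late time $k_0$ with $E[k_0]\le\delta$ and $\|\bar x[k_0]\|\ge r$, the adversary can bring all regular states within $\epsilon$ of $v$.

Put $b=\bar x[k_0]$. Identify with $\mathbb C$ a plane through $0$ that contains $b$ and $v$. Write $v=b\exp(\zeta)$, using the principal logarithm. Since $r\le\|b\|\le B$, the number $\zeta$ lies in a compact subset of the open left half-plane that does not depend on $b$. For an integer $T$, define
$$b_t=b\exp(t\zeta/T),\qquad m_{i,t}=b_t\left(1+\frac{\exp(\zeta/T)-1}{Fw_i}\right).$$
The squared modulus of the bracket is $1+2\operatorname{Re}\zeta/(TFw_i)+O(T^{-2})$, uniformly in $\zeta$. Also $\|b_t\|\ge\|v\|$ for $t\le T$. We can therefore fix $T$ and $\nu>0$, independently of $b$, so that $\|m_{i,t}\|\le\|b_t\|-\nu$ for all $i$ and all $t<T$.

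At time $k_0+t$, let all Byzantine in-neighbors of $i$ send $m_{i,t}$. Put $\delta_t=\delta+tL\eta[k_0]$. Take $\delta$ small and $k_0$ large enough that
$$\delta_T+2\sup_{k\ge k_0}e[k]\le\min\{\nu,\epsilon\}.$$

Suppose all regular states are within $\delta_t$ of $b_t$, as holds for $t=0$. Then $m_{i,t}$ is no farther from $y_i$ than $x_i$ is, so all $F$ copies are retained. Thus $z_i$ equals $Fw_im_{i,t}$ plus $(1-Fw_i)$ times a convex combination of regular states. Since
$$Fw_im_{i,t}+(1-Fw_i)b_t=b_{t+1},$$
the next states are within $\delta_{t+1}$ of $b_{t+1}$. As $b_T=v$, the claim follows by induction.

*Step 3: moving outward.* If $x^\circ=0$, then $\rho(h)=0$ and part 1 follows from Theorem 4.12. Assume $x^\circ\ne0$.

Call $r>0$ *attainable* if, after any finite history and for any $\delta>0$, the adversary can produce $E\le\delta$ and $\|\bar x\|\ge r$ at an arbitrarily late time. Call $v$ *reachable* if, in the same sense, it can bring all regular states arbitrarily close to $v$.

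By Step 1, the supremum $r^*$ of the attainable radii lies in $(0,B]$. The reachable points form a closed set, so by Step 2 they include all of $\mathcal B(0,r^*)$.

Suppose $r^*<\rho(h)$. Then $\langle\nabla h(tu),u\rangle\le0$ for some unit vector $u$ and some $t>r^*$. Strict convexity gives $\langle\nabla h(r^*u),u\rangle<0$. Choose $\mu,s>0$ such that $\langle\nabla h,u\rangle\le-2\mu$ on $\mathcal B(r^*u,2s)$.

Bring all states within $\delta\le s$ of $r^*u$ at a late time $k_0$. Then abstain until the duration first reaches $s/L$. At the start of each of these steps, $\bar x\in\mathcal B(r^*u,2s)$. By (9), $E\le C(2\delta+\eta[k_0])$ throughout. This can be made arbitrarily small, and in particular so small that $\varphi(E)\le\mu$. By (10), at the end of the abstention,
$$\|\bar x\|\ge\langle\bar x,u\rangle\ge r^*-\delta+\mu s/L .$$
So $r^*+\mu s/(2L)$ is attainable, a contradiction.

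Hence every point of $\mathcal B(0,\rho(h))$ is reachable. The adversary visits a dense sequence in this ball, with accuracy tending to zero. Every point of the ball is then a limit point of every regular state. By Theorem 4.12 there are no others. This proves part 1.

*Step 4: disagreement.* Fix distinct roots $i,j$, and put $\epsilon=Fw_i\|x^\circ\|/8$. Use Step 1 to bring all states within $\epsilon$ of $x^\circ$. For one step, send $y_i[k]$ to agent $i$ and abstain toward all other agents. Then
$$\|x_i[k+1]-(1-Fw_i)x^\circ\|\le\epsilon+e[k]+L\eta[k],\qquad\|x_j[k+1]-x^\circ\|\le\epsilon+L\eta[k].$$
For large $k$, these states are at least $4\epsilon$ apart. The cycle has bounded duration, so repeating it proves part 2.

*Step 5: collapse to the auxiliary point.* Always send $y_i[k]$ to every agent $i$. Then $M[k]=\max_i\|x_i[k]\|$ satisfies
$$M[k+1]\le(1-F\omega)M[k]+e[k]+L\eta[k],$$
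so $M[k]\to0$. This proves part 3. ∎

## Appendix E: Proof of Proposition 5.1

Fix $v$, and put $U(x)=\|x-v\|^2$. At a given time, write $\tau=\lambda\eta$ and $R=\|v-y\|+e[k]$. Let $\mathrm{TV}$ be the sum of $\|x_i-x_j\|$ over the undirected edges of $\mathcal G_{\mathcal R}$. The projected states are
$$\tilde x_{ij}=x_i+c_{ij}(x_j-x_i),\qquad c_{ij}=\min\{1,\tau/\|x_j-x_i\|\},$$
with $c_{ij}=1$ when $x_j=x_i$. We have
$$U(\tilde x_{ij})-U(x_i)=\big(\|\tilde x_{ij}-y_i\|^2-\|x_i-y_i\|^2\big)+2\langle\tilde x_{ij}-x_i,\,y_i-v\rangle .$$

The proof of (1) applies to the projected states. It shows that the sum of the first term over retained neighbors is at most its sum over regular neighbors. These two sets differ in at most $2F$ elements, and the second term has absolute value at most $2\tau R$. By convexity of $U$,
$$U(z_i)\le U(x_i)+w\sum_{j\in\mathcal N_i^{\mathcal R}}\big(U(\tilde x_{ij})-U(x_i)\big)+4Fw\tau R .$$
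For regular $j$,
$$U(\tilde x_{ij})-U(x_i)=c_{ij}\big(U(x_j)-U(x_i)\big)-\tau\max\{\|x_j-x_i\|-\tau,\,0\}.$$
Since $c_{ij}=c_{ji}$, the first terms cancel when we sum over $i$. Using $w|\mathcal N_i|<1$, we obtain
$$\sum_iU(z_i)\le\sum_iU(x_i)-2w\tau\,\mathrm{TV}+n\tau^2+4nFw\tau R.\tag{11}$$
Since $\|z_i-x_i\|\le\tau$, the gradient step satisfies
$$U(x_i[k+1])\le U(z_i)-2\eta\big(f_i(x_i)-f_i(v)\big)+2\eta L\tau+\eta^2L^2.\tag{12}$$

Every cut of $\mathcal G_{\mathcal R}$ separates at most $n/\chi$ times as many pairs of nodes as edges. For scalar states, integrating over threshold cuts gives
$$\sum_{i<j}\|x_i-x_j\|\le\frac n\chi\,\mathrm{TV}.$$
Averaging over projections onto unit vectors extends this to $\mathbb R^d$. The Lipschitz bound then yields
$$\sum_if(x_i)\le\sum_if_i(x_i)+\frac{2L}{\chi}\mathrm{TV}\le\sum_if_i(x_i)+w\lambda\,\mathrm{TV}.$$
Combining this with (11) and (12),
$$2\eta\sum_i\big(f(x_i[k])-f(v)-2Fw\lambda R\big)\le\sum_i\big(U(x_i[k])-U(x_i[k+1])\big)+n(L+\lambda)^2\eta^2 .$$
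Sum over $k<K$, divide by $2n\Sigma_1[K]$, and apply Jensen's inequality. The result follows because $e[k]\to0$, $\Sigma_1[K]\to\infty$ and $\Sigma_2[K]/\Sigma_1[K]\to0$. ∎
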